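# The Exact Price of Markov Policies in Quantile-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient algorithms for quantile objectives search over Markov policies, although an optimal policy may depend on the history. We determine exactly how much this restriction can cost in quantile level. In every Markov decision process with horizon $T$, some Markov policy reaches the optimal $\alpha$-quantile at level
$$\beta_T(\alpha)=1-\exp\big(-\chi^2_{2T}(\alpha)/2\big),$$
where $\chi^2_{2T}(\alpha)$ is the $\alpha$-quantile of the chi-squared law with $2T$ degrees of freedom. For every lower level, we construct a finite model in which all Markov policies fall short. A target that can be met with probability $1-\alpha$ may therefore be met by Markov policies with probability only $e^{-T+O(\sqrt T)}$. We also prove that such an exponential loss requires both exponentially many states and exponentially many bits of reward precision. The loss is polynomial in the horizon and either quantity, and examples match this bound up to the constant in the exponent.

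## 1. Introduction

Reinforcement learning (RL) usually trains a policy that maps the current state to an action distribution. Under the mean criterion nothing is lost by this choice, because a Markov policy can reproduce the state-action marginals of any other policy (Derman and Strauch 1966). In finance and service systems, however, the requirement is often that a target be met with a prescribed probability. This is a quantile criterion, and it depends on more than the marginals.

Jiang, Hu and Peng (2023) develop two policy gradient algorithms for this criterion, QPO and QPPO. Under smoothness and curvature conditions, they show that QPO converges to the best member of a parameterized class of stationary randomized Markov policies. Larger networks and faster recursions can improve the search, but cannot take it beyond the best Markov policy. We ask how far that limit can be from the true optimum.

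A difference between two quantile values changes with the scale of the rewards, so we compare levels. Suppose that some policy exceeds a target with probability $H$, and let $M$ be the best such probability among Markov policies. Our contributions are the following.

- We prove that every model with horizon $T$ satisfies
$$H\le M\sum_{j=0}^{T-1}\frac{\log^j(1/M)}{j!}.$$
The guarantee is achieved by policies that optimize nested one-step quantiles.
- We construct examples showing that this inequality is sharp for every $T$ and $M$. They use finitely many states and a deterministic reward function, as in the formulation of Jiang et al. (2023). With five stages, a target attainable with probability $90\%$ can have probability below $9\%$ under every Markov policy.
- We prove that $M$ is at least a fixed power of $H/(2ST)$, where $S$ is the number of states per stage, for any number of actions and any reward distributions. A similar bound holds with the number of reward bits in place of $S$. For fixed $H$, and rewards with at least $3T$ bits, this determines the worst-case order of $\log(1/M)$ jointly in the horizon, the number of states and the precision.

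Strict suboptimality of Markov policies is well known. We are not aware of an earlier determination of its worst-case size for quantiles, or of an earlier polynomial guarantee.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the exact law, and Section 5 treats models of limited size. Section 6 evaluates the law numerically and Section 7 concludes. Proofs are collected in the appendices.

## 2. Related Work

### 2.1. Quantile MDPs

Target probabilities in a Markov decision process (MDP) can be optimized by adding the accumulated reward to the state (Wu and Lin 1999). Gilbert et al. (2017) and Xia and Pan (2025) take this route for quantiles. Li et al. (2022) and Hau et al. (2023, 2025) track a changing quantile level instead. The resulting policies depend on the history, whereas Jiang et al. (2023) and Luo and Delage (2026) train Markov policies.

For other criteria, Mannor and Tsitsiklis (2011) separate the two policy classes under mean-variance objectives. Poiani et al. (2026) exhibit a constant multiplicative gap for the best of several rollouts.

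### 2.2. Nested and Entropic Risk Measures

Nested risk measures admit Markov optimal policies (Ruszczyński 2010). Cheridito and Stadje (2009) study composed value-at-risk, and Iancu et al. (2015) bound the gap in value between static and nested coherent measures.

The closest tool to our Lemma 1 is due to Hau et al. (2025), who express the history-dependent optimum through nested quantiles with a fresh uniform level at each stage. We reveal all the levels in advance. This is an information relaxation in the sense of Brown et al. (2010), and it makes the optimizing policies Markov.

Exponential utility also admits Markov optimal policies (Howard and Matheson 1972), which Marthe et al. (2025) use to approximate tail objectives. Section 5 uses such policies after modifying the rewards. The modification enforces a reverse Hölder condition of the kind familiar for exponential martingales (Kazamaki 1994).

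### 2.3. Adaptivity Gaps

When transitions are deterministic, a Markov policy is an open-loop plan, so our question includes an adaptivity gap in the sense of Dean et al. (2008). Bansal and Nagarajan (2015) obtain a gap for stochastic orienteering from a tree with widely separated job sizes. Our examples also place separated scales on a tree, arranged as in the mistake tree for threshold functions (Littlestone 1988). To make the rewards deterministic, we use the inner-product extractor of Chor and Goldreich (1988).

## 3. Problem Formulation & Preliminaries

### 3.1. Markov Decision Process

Consider an MDP with finite state and action sets, horizon $T\ge1$, a possibly random initial state $s_0$, and discount factor $\eta\in(0,1]$. At stage $t=0,\dots,T-1$, action $a_t$ produces a next state $s_{t+1}$ and a real reward $u_t$. Their joint conditional law depends only on $(t,s_t,a_t)$. A deterministic reward function $u(s',a,s)$ is a special case. Write
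$$r_t=\eta^tu_t,\qquad R=\sum_{t=0}^{T-1}r_t,$$
and let $S$ be the largest number of states at any stage.

A general policy may randomize and may use all past states, actions and rewards. A *Markov* policy may randomize but uses only $(t,s_t)$. Our negative results therefore apply to stationary policies under any parameterization. Our positive results yield stationary policies once the stage is included in the state.

### 3.2. Quantile-Based Criterion

For $\alpha\in(0,1)$, let $q(\alpha;\pi)=\inf\{z:P^\pi(R\le z)\ge\alpha\}$. Denote its supremum over all policies by $q^{\rm H}(\alpha)$, and over Markov policies by $q^{\rm M}(\alpha)$. Let $H(x)$ and $M(x)$ be the corresponding suprema of $P^\pi(R>x)$. Right-continuity of distribution functions gives
$$q^{\rm H}(\alpha)>x\iff H(x)>1-\alpha,\qquad q^{\rm M}(\alpha)>x\iff M(x)>1-\alpha. \tag{1}$$

## 4. Exact Loss in Quantile Level

Let $U_0,\dots,U_{T-1}$ be independent and uniform on $(0,1)$. Define
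$$\Phi_T(m)=P(U_0\cdots U_{T-1}\le m)=m\sum_{j=0}^{T-1}\frac{\log^j(1/m)}{j!},$$
with $\Phi_T(0)=0$. This is the distribution function in Fisher's (1932) method for combining $p$-values. It is continuous and strictly increasing on $[0,1]$. Since $-2\sum_t\log U_t$ is chi-squared with $2T$ degrees of freedom,
$$\beta_T(\alpha):=1-\Phi_T^{-1}(1-\alpha)=1-\exp\big(-\chi^2_{2T}(\alpha)/2\big).$$

### 4.1. A Guarantee from Nested Quantiles

For $\rho\in(0,1)$, write $Q_\rho(\xi)=\max\{z:P(\xi\ge z)\ge\rho\}$. Given levels $\boldsymbol\rho=(\rho_1,\dots,\rho_{T-1})$, set $V_T=0$ and
$$V_t(s;\boldsymbol\rho)=\max_a Q_{\rho_t}\big(r_t+V_{t+1}(s_{t+1};\boldsymbol\rho)\mid s_t=s,\ a_t=a\big),\qquad 1\le t<T. \tag{2}$$
For a target $x$, treat the first stage through
$$G(\boldsymbol\rho)=\sum_sP(s_0=s)\max_aP\big(r_0+V_1(s_1;\boldsymbol\rho)>x\mid s_0=s,\ a_0=a\big). \tag{3}$$
The maximizers in (2) and (3) form a deterministic Markov policy $\pi^{\boldsymbol\rho}$. The function $G$ bounds this policy from below and every policy from above.

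**Lemma 1.** *(a) For all $\boldsymbol\rho$, we have $P^{\pi^{\boldsymbol\rho}}(R>x)\ge G(\boldsymbol\rho)\prod_{t=1}^{T-1}\rho_t$.*

*(b) We have $H(x)\le\mathbb E\,G(U_1,\dots,U_{T-1})$.*

**Theorem 1.** *In every MDP with horizon $T$, for all $x\in\mathbb R$ and $\alpha\in(0,1)$,*
$$H(x)\le\Phi_T(M(x))\qquad\text{and}\qquad q^{\rm M}(\beta_T(\alpha))\ge q^{\rm H}(\alpha).$$
*Both inequalities remain true when the Markov class is reduced to the policies $\pi^{\boldsymbol\rho}$.*

### 4.2. Matching Examples

Our examples are reporting games. Random numbers $X_1,X_2,\dots$ affect the rewards but not the state, and the agent must report an upper bound $a_t$ for each $X_t$. A generous report leaves less room later. An agent who remembers the rewards can report exactly, whereas a Markov agent has to guess.

The difficulty is to enforce all the inequalities $X_t\le a_t$ through the sign of one sum. A surplus at one stage must never cover a shortfall at another, whether earlier or later. We achieve this by letting the reward scale depend on the previous reports.

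Let $\Sigma$ be a finite set of integers. Let $\mathcal L$ be a nonempty set of words over $\Sigma$, of lengths between $1$ and $T$, none of which is a prefix of another. Call their proper prefixes *internal*, including the empty word. Assume that each internal word of length $T-1$ extends to exactly one word of $\mathcal L$. Let $X_1,\dots,X_T$ be i.i.d. with values in $\Sigma$.

**Lemma 2.** *There is an MDP with horizon $T$ and deterministic transitions, in which the agent spells a word $a\in\mathcal L$, with the following properties.*

*(a) The rewards reveal $X_t$ before the letter $a_t$ is chosen. The state depends only on the stage and the earlier actions.*

*(b) If $X_t\le a_t$ for every $t\le|a|$, then $R\ge1$. Otherwise $R\le-1$.*

*(c) If there are at most $I$ internal words of each length, then $S\le I+1$, and the $r_t$ are integers with $|r_t|\le2^{|\Sigma|TI+1}$.*

Placing a budget on the product of the reports gives the converse of Theorem 1.

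**Theorem 2.** *Fix $T\ge1$, $\eta\in(0,1]$, $m\in(0,1)$ and $\varepsilon>0$. There is a finite MDP with a deterministic reward function in which $|R|\ge1$ always,*
$$M(0)\le m+\varepsilon,\qquad\text{and}\qquad H(0)\ge\Phi_T(m)-\varepsilon.$$
*Consequently, for every $\alpha\in(0,1)$ and $0<\beta<\beta_T(\alpha)$, there is such an MDP with $q^{\rm H}(\alpha)\ge1$ and $q^{\rm M}(\beta)\le-1$.*

Thus $\beta_T(\alpha)$ is the best level that any algorithm returning a Markov policy can guarantee. This applies to QPO and QPPO for every network, step-size rule and simulation budget.

The smoothness conditions of Jiang et al. (2023) do not remove the obstruction. Add independent Gaussian noise of small variance to the last reward. Since $|R|\ge1$, the probabilities in Theorem 2 change arbitrarily little. Under a tabular softmax policy on a compact box, the return distribution becomes a finite Gaussian mixture with weights smooth in the parameter. Their Assumptions 1, 2 and 4 then hold.

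## 5. Models of Limited Size

### 5.1. Polynomial Guarantees

The examples above have exponentially many states, and their rewards span a doubly exponential range. The next theorem shows that an exponential loss needs both features.

**Theorem 3.** *Let $n=T+1$.*

*(a) For every MDP and every $x$,*
$$M(x)\ge\frac1{16n}\left(\frac{H(x)}{3Sn}\right)^5.$$

*(b) Suppose that $|r_t|\le C_r$ for all $t$. Let $0<\varepsilon\le C_r$ and $L=1+\log(2TC_r/\varepsilon)$. Then, for any number of states,*
$$M(x-\varepsilon)\ge\frac1{16n}\left(\frac{H(x)}{800\,n^2L}\right)^6.$$

The proof uses the exponential utility $\mathbb E\,e^{\lambda R}$. This utility can be dominated by extremely rare gains, in which case its optimal policy says little about the target. We lower selected rewards until this no longer happens, while keeping the target attainable. The final policy optimizes the modified utility with parameter $\lambda$ to build a surplus, and switches to $\lambda/2$ at a deterministic stage to retain it.

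### 5.2. Examples and Worst-Case Order

**Theorem 4.** *Let $1\le d\le T$, $c\in(0,1)$ and $I_d=\sum_{j<d}\binom Tj$. There is an MDP with two actions, deterministic transitions, $S\le I_d+1$, and integer rewards $|r_t|\le2^{3TI_d}$, such that*
$$M(0)=c^d\qquad\text{and}\qquad H(0)\ge P\big(\mathrm{Bin}(T,c)\ge d\big).$$
*If $c=4d/(\alpha T)<1$, then $H(0)\ge1-\alpha$. With this choice and fixed $\alpha$, we have $M(0)\le(ST)^{-1+o(1)}$ as $d/T\to0$.*

Consider all MDPs with horizon $T$, at most $S$ states per stage, integer rewards $|r_t|\le2^b$, and $H(0)\ge1-\alpha$. Let $M^*_\alpha(T,S,b)$ be the infimum of $M(0)$ over this class.

**Corollary 1.** *Fix $\alpha\in(0,1)$. For all sufficiently large $T$, all $S\ge2$ and all $b\ge3T$,*
$$\log\frac1{M^*_\alpha(T,S,b)}=\Theta\big(\min\{T,\ \log(ST),\ \log b\}\big),$$
*with constants depending only on $\alpha$.*

Theorem 4 might suggest a general guarantee of order $1/(ST)$. This is false.

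**Proposition 1.** *Fix $\alpha\in(0,1)$. For infinitely many $T$, there is an MDP with two actions and $S\le3$ in which $H(0)\ge1-\alpha$ and $M(0)=O(T^{-3/2})$.*

## 6. Numerical Illustration

Table 1 evaluates the exact law from chi-squared quantiles.

**Table 1.** The level $\beta_T(\alpha)$ that a Markov policy needs, in the worst case, to reach the optimal $\alpha$-quantile.

| | $T=1$ | $T=2$ | $T=3$ | $T=5$ | $T=10$ |
|---|---|---|---|---|---|
| $\alpha=0.01$ | 0.010 | 0.138 | 0.353 | 0.722 | 0.984 |
| $\alpha=0.1$ | 0.100 | 0.412 | 0.668 | 0.912 | 0.998 |

For fixed $T$, we have $\beta_T(\alpha)\sim(T!\,\alpha)^{1/T}$ as $\alpha\to0$. For fixed $\alpha$, the central limit theorem gives $1-\beta_T(\alpha)=e^{-T+O(\sqrt T)}$.

## 7. Conclusions

We have found the exact worst-case cost of Markov policies under the quantile criterion, for every horizon and level. No improvement of the optimizer can remove this cost, although adding the stage and the accumulated reward to the policy input does. The loss is at most polynomial in the size of the model.

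Two questions are not settled here. We have not determined the best exponents in Theorem 3. We also do not know the correct dependence on $T$ when the rewards have far fewer than $T$ bits.

## Appendix A. Supplements for Section 4

### A.1. Proofs in "A Guarantee from Nested Quantiles"

**Proof of Lemma 1.** (a) Under $\pi^{\boldsymbol\rho}$, the event $\{r_0+V_1(s_1)>x\}$ has probability $G(\boldsymbol\rho)$. For $t\ge1$, the event
$$\{r_t+V_{t+1}(s_{t+1})\ge V_t(s_t)\}$$
has probability at least $\rho_t$ given the history up to $s_t$. All these events therefore occur together with probability at least $G(\boldsymbol\rho)\prod_t\rho_t$. On their intersection the inequalities telescope to $R>x$.

(b) Let $\mathbf U=(U_1,\dots,U_{T-1})$ be independent of the process. The function $V_t$ depends only on $\rho_t,\dots,\rho_{T-1}$. It is nonincreasing in each, and hence Lebesgue measurable. We claim that for every policy, every $t\ge1$, every history $h_t$ ending in state $s$, and every $z$,
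$$P\Big(\sum_{k=t}^{T-1}r_k>z\ \Big|\ h_t\Big)\le P\big(V_t(s;\mathbf U)>z\big). \tag{4}$$
This holds at $t=T$. Suppose that it holds at $t+1$, and put
$$g(\boldsymbol\rho)=\max_aP\big(r_t+V_{t+1}(s_{t+1};\boldsymbol\rho)>z\mid s_t=s,\ a_t=a\big).$$
Condition on the next history and apply the hypothesis with threshold $z-r_t$. By Fubini's theorem, the left side of (4) is at most $\mathbb E\,g(\mathbf U)$.

The function $g$ does not depend on $\rho_t$. If $\rho_t<g(\boldsymbol\rho)$, then for some action and some $z'>z$, the variable $r_t+V_{t+1}(s_{t+1};\boldsymbol\rho)$ is at least $z'$ with probability at least $\rho_t$. Hence $V_t(s;\boldsymbol\rho)>z$. It follows that
$$\mathbb E\,g(\mathbf U)=P\big(U_t<g(\mathbf U)\big)\le P\big(V_t(s;\mathbf U)>z\big),$$
which proves (4). The same conditioning at stage $0$, with $z=x$, gives $P(R>x)\le\mathbb E\,G(\mathbf U)$. ∎

**Proof of Theorem 1.** Let $m=\sup_{\boldsymbol\rho}P^{\pi^{\boldsymbol\rho}}(R>x)$, so that $m\le M(x)$. Lemma 1(a) gives $G(\boldsymbol\rho)\le\min\{1,m/\prod_t\rho_t\}$. By Lemma 1(b),
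$$H(x)\le\mathbb E\min\Big\{1,\frac m{U_1\cdots U_{T-1}}\Big\}=P(U_0U_1\cdots U_{T-1}\le m)=\Phi_T(m).$$
If $x<q^{\rm H}(\alpha)$, then (1) gives $\Phi_T(m)>1-\alpha$, that is, $m>1-\beta_T(\alpha)$. Some $\pi^{\boldsymbol\rho}$ therefore has its $\beta_T(\alpha)$-quantile above $x$. Let $x\uparrow q^{\rm H}(\alpha)$. ∎

### A.2. Proofs in "Matching Examples"

**Proof of Lemma 2.** List the empty word and all one-letter extensions of internal words in dictionary order, with each word preceding its own extensions. Assign them the weights $w=1,2,4,8,\dots$ in that order. Write $a_{1:t}=(a_1,\dots,a_t)$, with $a_{1:0}$ empty.

There is no choice at stage $0$. At stage $t\ge1$, if the word is unfinished, the state is $(t,a_{1:t-1})$. The agent chooses a letter $a_t$ for which $a_{1:t}$ is internal or belongs to $\mathcal L$. Any other action is replaced by a fixed admissible one. At stage $0$, and at each stage where a letter is chosen, the discounted reward is
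$$r_t=w(a_{1:t})-\mathbf 1\{a_{1:t}\text{ is internal}\}\,w(a_{1:t},X_{t+1}).$$
If $a_{1:T-1}$ is internal, its unique completion $a$ is supplied automatically and $w(a)$ is added to $r_{T-1}$. A finished word leads to a sink with zero rewards. Set $u_t=\eta^{-t}r_t$.

Since $w$ is injective, (a) holds. The list has at most $1+|\Sigma|TI$ words, which gives (c). For (b), sum the rewards:
$$R=1+\sum_{t=1}^{|a|}\big[w(a_{1:t-1},a_t)-w(a_{1:t-1},X_t)\big]. \tag{5}$$
If every $X_t\le a_t$, each bracket is nonnegative and $R\ge1$.

If some $X_t>a_t$, the word $(a_{1:t-1},X_t)$ comes after the complete word $a$, so its weight is at least $2w(a)$. The positive terms in (5), including the initial $1$, are the weights of the prefixes of $a$. These are distinct powers of two not exceeding $w(a)$, so their sum is at most $2w(a)-1$. Hence $R\le-1$. ∎

By (a), the word spelled by a Markov policy is independent of $(X_t)$. In the model of Lemma 2 we therefore have
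$$M(0)=\max_{a\in\mathcal L}\prod_{t\le|a|}P(X_t\le a_t). \tag{6}$$

**Proof of Theorem 2.** *Step 1: random rewards.* Let $K$ be prime, let $\Sigma=\{0,\dots,K\}$, and let the $X_t$ be uniform on $\{1,\dots,K\}$. Take $\mathcal L$ to be the words with $a_1,\dots,a_{T-1}\in\{1,\dots,K\}$ and
$$a_T=\min\Big\{K,\ \Big\lfloor\frac{mK^T}{a_1\cdots a_{T-1}}\Big\rfloor\Big\}.$$
By (6), $M(0)\le m$. The policy that reports $a_t=X_t$ for $t<T$ succeeds exactly when $\prod_{t=1}^T(X_t/K)\le m$. This probability tends to $\Phi_T(m)$ as $K\to\infty$. Fix $K$ for which it is at least $\Phi_T(m)-\varepsilon/2$.

*Step 2: deterministic rewards.* Append to the state at each stage $t=0,\dots,T$ a fresh uniform vector $\xi_t\in\mathbb F_K^\nu$. Replace $X_t$ by the representative of $\langle\xi_{t-1},\xi_t\rangle$ in $\{1,\dots,K\}$. Each reward is now a deterministic function of the state, the action and the next state. We must check that a Markov policy cannot exploit the vectors, for instance by signalling through its reports.

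For $k\not\equiv0\pmod K$, the matrix $\big(e^{2\pi ik\langle\xi,\xi'\rangle/K}\big)_{\xi,\xi'}$ has orthogonal rows and operator norm $K^{\nu/2}$. Let $\xi,\xi'$ be independent and uniform, and let $|f|,|f'|\le1$. Expanding an indicator in characters gives, for every $y$,
$$\Big|\mathbb E\Big[f(\xi)f'(\xi')\big(\mathbf 1\{\langle\xi,\xi'\rangle\equiv y\}-1/K\big)\Big]\Big|\le K^{-\nu/2}. \tag{7}$$

Under a Markov policy $\pi$, the joint probability of a word $a$ and of the values $X_t=y_t$ is
$$\mathbb E\Big[\prod_{t=1}^{T-1}\pi_t(a_t\mid a_{1:t-1},\xi_t)\prod_{t=1}^T\mathbf 1\{\langle\xi_{t-1},\xi_t\rangle\equiv y_t\}\Big].$$
Replace the indicators by $1/K$ one at a time. When replacing the $t$-th, condition on all vectors except $\xi_{t-1}$ and $\xi_t$. No other factor involves both, so (7) applies. The joint probability is therefore within $TK^{-\nu/2}$ of $P^\pi(a)K^{-T}$. Summing over the at most $K^{2T}$ successful pairs $(a,y)$ gives
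$$M(0)\le m+TK^{2T-\nu/2}.$$

The same computation without the policy factors shows that the law of $(X_t)$ is within $TK^{T-\nu/2}$ of uniform in total variation. For large $\nu$, both stated inequalities follow.

*Step 3: quantiles.* If $\beta<\beta_T(\alpha)$, choose $m$ with $1-\beta_T(\alpha)<m<1-\beta$. For small $\varepsilon$, we obtain $H(0)>1-\alpha$ and $M(0)<1-\beta$. Now apply (1) and $|R|\ge1$. ∎

## Appendix B. Supplements for Section 5

### B.1. Proofs in "Polynomial Guarantees"

Call a stage-state pair a *node*. Add a root at stage $-1$, with one action that leads to $s_0$ and pays minus the target. A trajectory now has $n=T+1$ steps, and success means a positive total.

We will repeatedly lower rewards, allowing the value $-\infty$ with the convention $e^{-\infty}=0$. Each modified reward is a function of the original reward and its transition. Policies continue to observe the original process, so their trajectory laws do not change. Write $\tilde r$ for the current rewards and $\tilde R$ for their total. Since rewards are only lowered, $\tilde R>0$ implies success in the original model. To *delete* a node is to set all rewards leaving it to $-\infty$.

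Suppose that the current rewards are bounded above. For $\lambda>0$, set $Z_v(\lambda)=1$ at stage $T$, and at earlier nodes set
$$Z_v(\lambda)=\max_a\mathbb E\big[e^{\lambda\tilde r}Z_{v'}(\lambda)\mid v,a\big],$$
where $v'$ is the next node. Write $Z(\lambda)$ for the value at the root. A Markov policy that selects maximizers is *$\lambda$-greedy*.

Let $W_t$ be the modified reward collected before reaching the node $v_t$ at stage $t$. The process
$$Y_t=e^{\lambda W_t}Z_{v_t}(\lambda)$$
is a supermartingale under every policy and a martingale under a $\lambda$-greedy policy. It starts at $Z(\lambda)$ and ends at $e^{\lambda\tilde R}$.

Fix $\delta\in(0,1/3]$. Call the model *$\lambda$-regular* if every nonterminal node $v$ satisfies
$$e^{\lambda\tilde r}Z_{v'}(\lambda)\le Z_v(\lambda)/\delta\quad\text{a.s. under every action}, \tag{8}$$
$$Z_v(\lambda/2)\ge\delta\sqrt{Z_v(\lambda)}. \tag{9}$$
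A deleted node satisfies both conditions for all $\lambda$.

**Lemma 3.** *If the model is $\lambda$-regular and $2\le Z(\lambda)\le9$, then some Markov policy has $P(\tilde R>0)\ge\delta^5/(16n)$.*

**Proof.** Run a $\lambda$-greedy policy. Let $\sigma$ be the first $t\ge0$ with $Y_t\ge4/\delta^2$, and let $\sigma=T$ if there is none. The root value is below $4/\delta^2$, so (8) gives $Y_\sigma\le4/\delta^3$. By optional stopping,
$$2\le\mathbb EY_\sigma\le1+(4/\delta^3)\,P(Y_\sigma>1).$$
Thus, for some fixed $t\in\{0,\dots,T\}$, the event $E=\{\sigma=t,\ Y_t>1\}$ has probability at least $\delta^3/(4n)$. If $t=T$, this event implies $\tilde R>0$ and we are done.

Otherwise, switch to a $(\lambda/2)$-greedy policy from stage $t$ onward, regardless of the history. The resulting policy is Markov and leaves $P(E)$ unchanged. Put $\xi=e^{\lambda\tilde R/2}$. On $E$ we have $Y_t\ge4/\delta^2$, so (9) and the supermartingale property give
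$$\mathbb E[\xi\mid h_t]\ge\delta\sqrt{Y_t}\ge2,\qquad \mathbb E[\xi^2\mid h_t]\le Y_t.$$
The Paley–Zygmund inequality states that $P(\xi>\mathbb E\xi/2)\ge(\mathbb E\xi)^2/(4\mathbb E\xi^2)$. Applied conditionally, it gives $P(\xi>1\mid h_t)\ge\delta^2/4$ on $E$. Multiplying by $P(E)$ completes the proof. ∎

**Lemma 4.** *Let $B$ be a set of nodes at one stage $t$, all of which violate (9). Under every policy, $P(v_t\in B,\ \tilde R>0)\le\delta\sqrt{Z(\lambda)}$.*

**Proof.** Since $\mathbf 1\{\tilde R>0\}\le e^{\lambda\tilde R/2}$, the probability is at most
$$\mathbb E\big[\mathbf 1\{v_t\in B\}\,e^{\lambda W_t/2}Z_{v_t}(\lambda/2)\big]\le\delta\,\mathbb E\sqrt{Y_t}\le\delta\sqrt{Z(\lambda)}.\qquad∎$$

**Proof of Theorem 3.** We may assume that $H(x)>0$. Fix a policy $\pi$ with $h=P^\pi(R>x)>0$. It suffices to prove both bounds with $h$ in place of $H(x)$.

*Part (a).* Use the target $x$ and set $\delta=h/(3Sn)$. For consecutive nodes $v,v'$, let $\bar r(v,v')$ be the largest $z$ such that, under some action at $v$, the probability of moving to $v'$ with reward at least $z$ is at least $\delta$. Set it to $-\infty$ if there is no such $z$. Cap the rewards from $v$ to $v'$ at $\bar r(v,v')$.

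Under any action, each of the at most $S$ caps is exceeded with probability at most $\delta$. Capping therefore reduces the success probability of $\pi$ by at most $Sn\delta$. If $\bar r(v,v')$ is finite, some action now moves to $v'$ with exactly this reward with probability at least $\delta$. Hence
$$Z_v(\lambda)\ge\delta\,e^{\lambda\bar r(v,v')}Z_{v'}(\lambda)$$
at every undeleted node $v$. Condition (8) thus holds for every $\lambda$, and continues to hold after any deletions.

As long as $P^\pi(\tilde R>0)>0$, we have $Z(\lambda)\to\infty$ as $\lambda\to\infty$. The function $Z$ is continuous, and $\limsup_{\lambda\downarrow0}Z(\lambda)\le1$. Choose $\lambda$ with $Z(\lambda)=2$. If some node violates (9), delete it and repeat with a new $\lambda$.

By Lemma 4, each deletion costs $\pi$ at most $\sqrt2\,\delta$. There are at most $1+ST\le Sn$ deletions, so the total loss is at most $(1+\sqrt2)Sn\delta<h$. The success probability remains positive throughout, and the procedure ends with a $\lambda$-regular model in which $Z(\lambda)=2$. Lemma 3 proves (a).

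*Part (b).* Use the target $x-\varepsilon$. If it is below $-TC_r$, every policy succeeds. Otherwise $\tilde R\le D:=2TC_r$. Initially $P^\pi(\tilde R>\varepsilon)=h$.

We first describe a *sweep* at a parameter $\lambda$ with $Z(\lambda)\le9$. Process the stages backward, performing two operations at each.

1. At each node $v$ of the stage, let $y=e^{\lambda\tilde r}Z_{v'}(\lambda)$ and $\bar y_v=\max_aQ_\delta(y\mid v,a)$. Lower the rewards so that $y$ becomes $\min\{y,\bar y_v\}$. Afterwards $Z_v(\lambda)\ge\delta\bar y_v$, so (8) holds. This changes a trajectory's reward with probability at most $\delta$.
2. Delete the nodes of the stage that violate (9). Lowering rewards cannot increase $Z(\lambda)$. By Lemma 4, the affected trajectories with $\tilde R>0$ have probability at most $3\delta$.

Operations at one stage do not affect the conditions at later stages. A sweep therefore makes the model $\lambda$-regular, and it reduces $P^\pi(\tilde R>\varepsilon)$ by at most $4n\delta$.

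Now set
$$\delta=\Big(\frac h{800\,n^2L}\Big)^{6/5},\qquad \ell=\log\frac1\delta,\qquad g=2n\ell,\qquad J=\lceil2gL\ell\rceil.$$
Sweep successively at $\lambda_j=(1+1/g)^j/D$ for $j=0,\dots,J$. Stop as soon as $Z(\lambda_j)\ge2$ holds after a sweep.

Each sweep starts with $Z(\lambda_j)\le9$. Indeed, $Z(\lambda_0)\le e$. If $Z(\lambda_j)<2$ after the $j$-th sweep, then (8) gives $e^{\lambda_j\tilde R}\le2\delta^{-n}\le e^g$ almost surely under every policy. Hence $e^{\lambda_{j+1}\tilde R}\le e\cdot e^{\lambda_j\tilde R}$, and $Z(\lambda_{j+1})\le2e<9$.

We have $J+1\le5nL\ell^2$ and $\delta^{1/6}\ell^2\le144/e^2<20$. The total loss is therefore at most
$$4n\delta(J+1)\le20\,n^2L\,\delta\ell^2\le400\,n^2L\,\delta^{5/6}=h/2.$$
Since $(1+1/g)^{2g}\ge e$ and $L,\ell\ge1$,
$$\lambda_J\ge\frac{e^{L\ell}}D\ge\frac{e^{L-1+\ell}}D=\frac1{\varepsilon\delta}\ge\frac{\log(4/h)}\varepsilon.$$
If the last sweep is reached, it thus ends with $Z(\lambda_J)\ge(h/2)e^{\lambda_J\varepsilon}\ge2$. The procedure always stops with a model satisfying the hypotheses of Lemma 3, which proves (b). ∎

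### B.2. Proofs in "Examples and Worst-Case Order"

**Proof of Theorem 4.** Apply Lemma 2 with $\Sigma=\{0,1\}$ and $P(X_t=0)=c$. Let $\mathcal L$ consist of the words of length at most $T$ that contain exactly $d$ zeros and end in a zero. An internal word has fewer than $d$ zeros, so we may take $I=I_d$. An internal word of length $T-1$ has exactly one completion.

Equation (6) gives $M(0)=c^d$. If $(X_1,\dots,X_T)$ contains at least $d$ zeros, one of its prefixes belongs to $\mathcal L$, and exact reporting succeeds. This gives the bound on $H(0)$.

Let $\kappa=4/\alpha$ and $c=\kappa d/T$. Chebyshev's inequality gives
$$P\big(\mathrm{Bin}(T,c)<d\big)\le\frac\kappa{(\kappa-1)^2}\le\alpha.$$
Also $I_d(d/T)^{d-1}\le(1+d/T)^T\le e^d$, so $ST\le2TI_d\le2d(eT/d)^d$. Thus
$$\log(ST)\le d\big(\log(T/d)+O(1)\big),\qquad \log\frac1{M(0)}=d\big(\log(T/d)-\log\kappa\big).$$
The last assertion follows. ∎

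**Proof of Corollary 1.** For the upper bounds on $\log(1/M^*_\alpha)$, Theorem 1 gives $\chi^2_{2T}(\alpha)/2=O(T)$, and Theorem 3(a) gives $O(\log(ST))$. Integer rewards satisfy $H(1/2)=H(0)$. Theorem 3(b), with $x=\varepsilon=1/2$ and $C_r=2^b$, then gives $O(\log(Tb))=O(\log b)$.

For the lower bound, let $\kappa=4/\alpha$. Choose the largest integer $d\le T/(e\kappa^2)$ with $I_d+1\le S$ and $3TI_d\le b$. For large $T$, the value $d=1$ qualifies. Theorem 4 gives
$$M^*_\alpha\le(\kappa d/T)^d\le\min\big\{e^{-d},\ (eT/d)^{-d/2}\big\}.$$
If $d=\lfloor T/(e\kappa^2)\rfloor$, this is $e^{-\Omega(T)}$. Otherwise $d+1$ violates a size constraint, so
$$\min\{ST,b\}\le3TI_{d+1}\le3T(eT/d)^d\le(eT/d)^{3d},$$
where the last step uses $(eT/d)^d\ge eT$. Hence $M^*_\alpha\le\min\{ST,b\}^{-1/6}$. ∎

**Proof of Proposition 1.** Let $k\ge2$. Take two models from Theorem 4 with $d=1$ and horizon $k$, using $c=k^{-2}$ in the first and $c=k^{-1}$ in the second. Denote their returns by $R_1$ and $R_2$. Run them in sequence through a single junction state, with total return
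$$\Lambda(R_1-1)+R_2,$$
where $\Lambda>\max|R_2|$ is an integer. Call this a block. Its return is a nonzero integer, and it is positive exactly when $R_1\ge2$, or when $R_1=1$ and $R_2\ge1$.

By (5), $R_1\ge2$ requires a zero among the $X_t$ at the reported position and another zero before it. Under a Markov policy this has probability at most $k\cdot k^{-4}$. The two returns are independent under such a policy, so the block succeeds with probability at most $k^{-3}+k^{-2}k^{-1}=2k^{-3}$. Exact reporting succeeds with probability at least
$$\big(1-(1-k^{-2})^k\big)\big(1-(1-k^{-1})^k\big)\ge\frac1{4k}.$$

Place $\lceil4k\log(1/\alpha)\rceil$ blocks in sequence. After each block, insert a single decision state at which the agent may continue or move permanently to a zero-reward state. Scale each block so that its absolute return exceeds the largest possible absolute total of the earlier blocks. The last block played then determines the sign of $R$.

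Stopping after the first successful block gives $H(0)\ge1-\alpha$. Under a Markov policy, the stopping decisions are independent of the block returns, so $M(0)\le2k^{-3}$. The horizon is $\Theta(k^2)$. Each stage needs at most three states: active, finished with the current reporting game, and stopped. ∎
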